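# Inflate, Cancel, and Share: Forging Overlap in Differentially Private Set Intersection Cardinality Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the sender in a differentially private set intersection cardinality protocol can exaggerate his overlap with the receiver without being noticed. Suppose that both sets have size $n$, and that the sender knows $K$ random candidates for each of the receiver's elements, drawn from a universe of polynomial size. Choosing a different input earns him an overlap of about $n/K$. We show that, for fixed $\epsilon$, a computationally unbounded sender can imitate an honest execution with overlap $\Omega(n/\sqrt{K\log n})$, up to small statistical distance. This holds for every interactive $\epsilon$-differentially private protocol. It also holds for every one-message $(\epsilon,\delta)$-differentially private protocol in which $\delta$ is a small enough inverse polynomial. Consequently, any such protocol that limits a malicious sender to choosing his input has error $\Omega(n/\log n)$, whereas error $O(\sqrt n)$ is possible with an honest sender. For $K$ between $\log n$ and a small power of $n$, we show that the forged overlap is optimal up to a factor $O(\sqrt{\log K})$.

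## 1 INTRODUCTION

No two-party protocol can stop a participant from lying about his input. Security against a malicious participant means that he can do nothing worse. For set intersection cardinality this is a real guarantee, because a participant who declares a set of size $n$ gets only $n$ guesses at the other party's elements.

For example, suppose that Bob is selling a list of $n$ customers, and that Alice will pay according to how many of them are also hers. Bob can narrow her customers down to $Kn$ candidates. If he must submit a list of size $n$, he can expect an overlap of about $n/K$. He would prefer to receive partial credit for every candidate.

The Split, Count, and Share protocol of Purcell et al. [2023] protects Bob's customers by adding binomial noise to binomial counts. Its authors point out that the noise can be produced by padding the set with dummy elements, and that the padded counts are again binomial. This raises the question of what else Bob can hide in such counts. We will see that he can hide all $Kn$ candidates, and receive credit of order $1/\sqrt K$ for each. One might hope to repair this by adding consistency checks, by letting Alice interrogate Bob, or by using another sketch.

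In this paper, we will show that the weakness comes from differential privacy itself. Our attack, *Inflate, Cancel, and Share*, runs the honest strategy on too many elements and removes the excess with a *negative* number of dummies. This produces signed probabilities. Our main technical result is that privacy makes them almost entirely positive, so that Bob can sample from them. The attack applies to all interactive protocols with pure differential privacy, and to one-message protocols with approximate differential privacy and small $\delta$. It is not computationally efficient in general.

We will describe the attack, prove that Alice cannot detect it, and deduce a nearly linear lower bound on the error of protocols that resist a malicious sender. We will then show that the logarithm in our analysis of the attack cannot simply be removed.

## 2 RELATED WORK

### 2.1 TWO-PARTY DIFFERENTIAL PRIVACY

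McGregor et al. [2010] showed that estimating an inner product requires error roughly $\sqrt n$ when both parties demand information-theoretic differential privacy. Haitner et al. [2022] sharpened this bound and related better accuracy to key agreement. These results concern the accuracy of honest executions, where randomized response attains error $O(\sqrt n)$ for fixed $\epsilon$. We show that a guarantee against a dishonest sender raises the error to $\Omega(n/\log n)$, even when the receiver asks for no privacy.

### 2.2 MANIPULATION AND VERIFICATION

The closest attack is that of Cheu et al. [2021]. They show that a fraction of the users in a non-interactive locally private protocol can do more harm by corrupting their messages than by lying about their data. In their model each record is randomized separately, and the aggregator has no data of its own. Here the mechanism may be any joint function of the records, and Alice holds correlated data against which to test it.

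Biswas and Cormode [2022] show that verifiable differential privacy cannot have both unconditional soundness and statistical zero knowledge. Their notion of soundness forbids any deviation from the prescribed noise, and their argument rests on the impossibility of coin flipping. We require neither zero knowledge nor faithful noise, and we quantify the damage. We know of no earlier bound of this kind for set intersection.

### 2.3 TECHNIQUES

Producing one correlation from another is the subject of non-interactive simulation [Kamath and Anantharam, 2016]. Our forger does not produce a correlated set. He produces only what a private mechanism would reveal about one.

The idea of evaluating a multilinear extension outside its domain, and showing that it nearly stays in range, is familiar from the invariance principle of Mossel et al. [2010]. We need an error that is small *relative* to a possibly exponentially small mean, without assuming small relative influences. The envelope that we use for this purpose resembles the smooth sensitivity of Nissim et al. [2007]. We represent strategies in sequence form [von Stengel, 1996], and we handle $\delta>0$ by adapting the proof of Plünnecke's inequality given by Petridis [2012].

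## 3 INFLATE, CANCEL, AND SHARE

Alice and Bob hold $n$-element subsets $A$ and $B$ of a finite universe $S$. A protocol is a finite tree whose moves are made by Alice, by Bob, or by public coins. The transcript $\tau$ includes the public coins. In a *one-message* protocol, the public coins are followed by a single message from Bob.

We call a protocol $(\epsilon,\delta)$-*private* if, for every $A$, the transcript is $(\epsilon,\delta)$-differentially private with respect to replacing one element of $B$ (see Appendix A). We place no privacy requirement on Alice's messages.

Fix integers $K,N\ge2$ and assume that $S\supset[n]\times[N]$. We identify a string $b\in[N]^n$ with the set $\{(i,b_i):i\in[n]\}$. We will compare two experiments, in both of which Alice follows the protocol.

**Honest experiment with overlap $p$.** The string $A\in[N]^n$ is uniform. Independently for each $i$, the symbol $B_i$ is copied from $A_i$ with probability $p$, and is otherwise uniform. Bob follows the protocol. Thus $\mathbf E|A\cap B|\ge pn$.

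**Forged experiment.** Bob receives lists $T_i=(T_{i1},\dots,T_{iK})$, $i\in[n]$, of independent uniform symbols from $[N]$. Alice receives $A_i=T_{iJ_i}$, where $J\in[K]^n$ is uniform, independent of $T$, and hidden from Bob. Bob may use any strategy.

### 3.1 DESCRIPTION

In an honest execution on inputs $a$ and $b$, the probability of reaching a node $w$ factors as $\alpha(w\mid a)\beta(w\mid b)$. Here $\beta$ is the product of the probabilities of Bob's moves on the path to $w$, and $\alpha$ accounts for all other moves. To imitate overlap $p$, Bob proceeds as follows.

**Inflate.** Bob gives weight $p$ to every entry of every list.

**Cancel.** Bob uses uniform dummies to bring the total weight of each list back to one.

1. For $i\in[n]$ and $x\in[N]$, he sets
$$\nu_i(x)=p\cdot\#\{k:T_{ik}=x\}+\frac{1-pK}{N}.$$
2. For each node $w$, he computes
$$\beta^*(w\mid T)=\sum_{b\in[N]^n}\beta(w\mid b)\prod_{i=1}^n\nu_i(b_i).$$

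**Share.** On each of his turns, Bob moves to a child $w$ with probability proportional to $\max(\beta^*(w\mid T),0)$. If all these numbers vanish, he moves arbitrarily.

When $p\le1/K$, this amounts to sampling an input and behaving honestly. When $p>1/K$, the dummies have negative weight.

### 3.2 MOTIVATION

The scale $1/\sqrt K$ can already be seen in Split, Count, and Share. That protocol uses public functions $\mathcal E_1,\dots,\mathcal E_r:S\to\{0,1\}$, which we model as uniformly random. Alice computes $V_j=\sum_{x\in A}\mathcal E_j(x)$, and Bob sends $W_j=\sum_{x\in B}\mathcal E_j(x)+\mathrm{Binomial}(n_0,1/2)$. With $n'=n+n_0$, $\tilde V_j=2V_j-n$ and $\tilde W_j=2W_j-n'$, Alice's estimate is $\langle\tilde V,\tilde W\rangle/r$.

**Proposition 1.** *Run Split, Count, and Share in the forged experiment, with fixed lists that have no repeated entries.*

1. *If $K$ is odd, Bob can efficiently send a vector $W$ that has exactly the honest marginal distribution, and for which the estimate has mean*
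$$n\,2^{1-K}\binom{K-1}{(K-1)/2}\sim n\sqrt{\frac{2}{\pi K}}.$$
2. *Suppose that Alice outputs zero unless $\|\tilde W\|_2^2\le2rn'$. An honest Bob fails this check with probability at most $2/r$. For every strategy of Bob, Alice's output has mean at most $\sqrt{2nn'/K}$.*

*Proof.* For the first claim, Bob counts the lists on which $\mathcal E_j$ has majority value one, and adds the usual noise. The majorities are independent fair bits. The correlation between a vote and its majority is the probability that the other $K-1$ votes are tied.

For the second claim, an honest $\|\tilde W\|_2^2$ has mean $rn'$ and variance at most $2rn'^2$, so Chebyshev's inequality applies. Given the functions, Bob's message is independent of $J$. Each coordinate of $\mathbf E_J\tilde V$ is $1/K$ times a sum of $nK$ independent signs, so $\mathbf E\|\mathbf E_J\tilde V\|_2^2=rn/K$. The Cauchy–Schwarz inequality gives the result. □

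Majority voting is specific to this protocol, and Proposition 1 says nothing about tests that involve Alice's set. The signed weights address both issues. They make sense for any protocol, and they satisfy
$$\mathbf E[\nu_i(x)\mid A_i=a]=p\,\mathbf 1\{x=a\}+(1-p)/N,$$
which is the honest conditional law of $B_i$. So, if Bob could use negative probabilities, his imitation would be perfect. The difficulty is that $\nu_1\otimes\dots\otimes\nu_n$ can have exponentially large negative mass.

### 3.3 ADDITIONAL NOTATION

Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and let $\operatorname{dist}$ denote Hamming distance. Expectations of functions on finite sets are taken over uniform arguments. A function $f:[N]^j\to[0,\infty)$ is $\kappa$-*log-Lipschitz* if $f(b')\le e^{\kappa\operatorname{dist}(b,b')}f(b)$ for all $b,b'$.

For a scalar or vector valued function $v$ on $[N]$, define a function on $[N]^K$ by
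$$(Lv)(t)=\mathbf Ev+p\sum_{k=1}^K\big(v(t_k)-\mathbf Ev\big).$$
We write $L^{\otimes j}$ for the operator that applies $L$ in each of $j$ coordinates. It preserves means, and $\beta^*(w\mid\cdot)=L^{\otimes n}\beta(w\mid\cdot)$.

### 3.4 POSITIVITY

One application of $L$ need not preserve the log-Lipschitz property, so we cannot use that property as an induction hypothesis. We will instead track a norm that records both the value of a function and its values at nearby points. The following lemma controls one step.

**Lemma 2.** *Let $q\ge2$, $N\le2^q$, $K\ge1$, $\Lambda\ge1$ and $0\le\Lambda p\sqrt{Kq}\le1/400$. Let $v$ map $[N]$ into a finite-dimensional real space with the $\ell_q$ norm $\|\cdot\|$. Then*
$$\mathbf E\|Lv\|\le(1+2^{-q})\max\Big(\mathbf E\|v\|,\ \Lambda^{-1}\max_b\|v(b)\|\Big).$$

*Proof.* See Appendix B. □

**Theorem 3.** *Let $0<\eta\le1/2$, $q=\log_2(nN/\eta)$, $K\ge1$, $\kappa\ge0$ and $0\le p\le1/(800e^{\kappa}\sqrt{Kq})$. If $0\le j\le n$ and $f:[N]^j\to[0,\infty)$ is $\kappa$-log-Lipschitz, then*
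$$\mathbf E\,(L^{\otimes j}f)_-\le\eta\,\mathbf Ef.$$

*Proof.* Set $\Lambda=2e^\kappa$. For any real function $h$ on $[N]^i$, define its envelope by
$$(\mathcal Nh)(b)=\Big(\sum_{b'}\Lambda^{-q\operatorname{dist}(b,b')}|h(b')|^q\Big)^{1/q},$$
and let $\Psi(h)=\mathbf E\,\mathcal Nh$. When $i=0$, we have $\Psi(h)=|h|$.

For $i\ge1$, let $h_t$ be the function on $[N]^{i-1}$ obtained by applying $L$ to the first coordinate of $h$ and evaluating at $t\in[N]^K$. We claim that
$$\mathbf E_t\Psi(h_t)\le(1+2^{-q})\Psi(h).\tag{1}$$
Fix $c\in[N]^{i-1}$, and for $x\in[N]$ let
$$v(x)=\big(\Lambda^{-\operatorname{dist}(c,c')}h(x,c')\big)_{c'\in[N]^{i-1}}.$$
Then $(\mathcal Nh_t)(c)=\|(Lv)(t)\|$, while
$$(\mathcal Nh)(x,c)=\Big(\|v(x)\|^q+\Lambda^{-q}\sum_{x'\ne x}\|v(x')\|^q\Big)^{1/q}.$$
The last expression is at least $\|v(x)\|$, and also at least $\Lambda^{-1}\max_{x'}\|v(x')\|$. Applying Lemma 2 and averaging over $c$ proves (1).

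Iterating (1) gives $\mathbf E|L^{\otimes j}f|\le(1+2^{-q})^j\Psi(f)$. Because $f$ is $\kappa$-log-Lipschitz,
$$(\mathcal Nf)(b)\le f(b)\Big(\sum_{b'}2^{-q\operatorname{dist}(b,b')}\Big)^{1/q}=f(b)\big(1+(N-1)2^{-q}\big)^{j/q}.$$
Therefore
$$\mathbf E|L^{\otimes j}f|\le\exp(jN2^{-q})\,\mathbf Ef\le e^\eta\,\mathbf Ef.$$
Since $\mathbf EL^{\otimes j}f=\mathbf Ef$, the negative part has mean at most $\frac12(e^\eta-1)\mathbf Ef\le\eta\,\mathbf Ef$. □

### 3.5 UNDETECTABILITY

The error in Theorem 3 is proportional to $\mathbf Ef$. It can therefore be summed over all transcripts, however long the protocol is.

**Theorem 4.** *Let $K,N\ge2$, $0<\eta\le1/2$ and*
$$0\le p\le\frac{1}{1600\,e^{2\epsilon}\sqrt{K\log_2(nN/\eta)}}.$$
*Compare the laws of $(A,\tau)$ in the forged experiment and in the honest experiment with overlap $p$.*

1. *For every $(\epsilon,0)$-private protocol, with any number of rounds, Inflate, Cancel, and Share satisfies*
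$$\mathbf P_{\rm forged}(a,\tau)\le(1+\eta)\,\mathbf P_{\rm honest}(a,\tau)\quad\text{for all }a,\tau.$$
*In particular, the total variation distance is at most $\eta$.*
2. *For every one-message $(\epsilon,\delta)$-private protocol, Bob has a strategy for which the total variation distance is at most $\eta+3n\sqrt{N\delta}$.*

*Proof.* We prove the first claim under the weaker assumption that the protocol is $(2\epsilon,0)$-private on $[N]^n$.

Let $\beta^F(w\mid T)$ be the product of the probabilities of the forger's moves on the path to $w$. We first show that
$$\beta^F(w\mid T)\le\beta^*(w\mid T)_+.\tag{2}$$
The function $\beta$ equals one at the root, is unchanged by moves other than Bob's, and at each of Bob's nodes equals its sum over the children. Each $\nu_i$ has total weight one, so by linearity $\beta^*$ has the same properties. Thus (2) holds at the root and is preserved by moves other than Bob's.

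Suppose that (2) holds at a node $w$ of Bob. If $\beta^F(w\mid T)=0$, then (2) holds at its children. Otherwise, summing over the children $w'$ gives
$$\sum_{w'}\beta^*(w'\mid T)_+\ge\beta^*(w\mid T)\ge\beta^F(w\mid T)>0.$$
So the proportional rule preserves (2).

Now condition on $J$ and on $A=a$. The remaining entries $T'$ of the lists are independent and uniform. Let $L'$ be the operator $L$ with parameters $K-1$ and $p'=p/(1-p)\le2p$. In coordinate $i$ we have the identity
$$(Lv)(T_i)=p\,v(a_i)+(1-p)(L'v)(T_i').$$
Let $C$ contain each $i\in[n]$ independently with probability $p$. For a transcript $\tau$, let $f_C$ be the function $\beta(\tau\mid\cdot)$ with its coordinates in $C$ fixed to those of $a$. Expanding the identity in all coordinates gives
$$\beta^*(\tau\mid T)=\mathbf E_C\Big[\big(L'^{\otimes(n-|C|)}f_C\big)\big(T'_{[n]\setminus C}\big)\Big].\tag{3}$$

Only transcripts with $\alpha(\tau\mid a)>0$ occur in either experiment. For these, privacy implies that $\beta(\tau\mid\cdot)$, and hence each $f_C$, is $2\epsilon$-log-Lipschitz. By (2), (3), the convexity of the positive part, and Theorem 3 applied to $L'$,
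$$\mathbf E_{T'}\beta^F(\tau\mid T)\le(1+\eta)\,\mathbf E_C\mathbf Ef_C.$$
Multiply by $\alpha(\tau\mid a)$. The left side becomes $\mathbf P_{\rm forged}(\tau\mid a,J)$, and the right side becomes $(1+\eta)\mathbf P_{\rm honest}(\tau\mid a)$. The first claim follows because $A$ is uniform in the honest experiment, and is uniform given $J$ in the forged experiment.

For the second claim, Lemma 9 in Appendix A gives a $(2\epsilon,0)$-private protocol that changes the law of $(B,\tau)$ by at most $3n\sqrt{N\delta}$ for uniform $B$. In the honest experiment for a one-message protocol, $A$ is independent of $\tau$ given $B$. So the law of $(A,\tau)$ changes by no more than this. Bob now runs the attack for the new protocol. □

The conditional law of Alice's private coins given $(A,\tau)$ is the same in both experiments. Theorem 4 therefore covers her entire view, including every check that she might perform.

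The proof also works for each fixed $J$. Taking $J=(k,\dots,k)$ for $k\in[K]$ shows that, in a one-message protocol, a single published message deceives each of $K$ buyers who hold independent random sets known to Bob.

### 3.6 UTILITY

We now determine what it costs to resist such a sender. Assume that Alice outputs a number $\widehat I\in[0,n]$, and count an abort as the output zero.

**Definition 5.** A protocol is *$\Delta$-accurate* if honest executions satisfy $\mathbf E\big|\widehat I-|A\cap B|\big|\le\Delta$ for all $A$ and $B$. It is *$\Delta$-sound* if, for every strategy of Bob, there is a random set $B^*$ of size at most $n$ such that, for every $A$,
$$\mathbf E\widehat I\le\mathbf E|A\cap B^*|+\Delta.$$

This is a weak form of malicious security. It places no limit on deflating the estimate, and $B^*$ need not be efficiently computable. Without privacy, Bob can send his set, which gives $\Delta=0$.

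**Corollary 6.** *Fix $\epsilon>0$, let $n$ be sufficiently large, and let $|S|\ge n^2$. Suppose that a protocol is $(\epsilon,0)$-private, or is a one-message $(\epsilon,n^{-3})$-private protocol. If it is $\Delta$-accurate and $\Delta$-sound, then*
$$\Delta=\Omega\Big(\frac{n}{e^{4\epsilon}\log n}\Big).$$

*Proof.* Take $K=\lceil32\cdot1600^2e^{4\epsilon}\log_2n\rceil$, $N=K^2$ and $\eta=1/(2K)$. For large $n$ we have $nN/\eta\le n^2$, so the experiments fit inside $S$ and Theorem 4 permits $p=4/K$. In both cases the total variation distance is at most $1/K$ for large $n$. Accuracy then gives
$$\mathbf E_{\rm forged}\widehat I\ge4n/K-\Delta-n/K.$$

For each fixed $T$, the attack is a strategy of Bob, so soundness supplies a random set $B^*$. An element that occurs $z$ times in its list belongs to $A$ with probability $z/K\le(1+\binom z2)/K$. The expected number of pairs of equal entries within lists is $n\binom K2/N\le n$. Averaging over $J$ and $T$ gives
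$$\mathbf E_{\rm forged}\widehat I\le2n/K+\Delta.$$
Hence $\Delta\ge n/(2K)$. □

### 3.7 SHARPNESS

Proposition 1 might suggest that Theorem 4 should hold with $p$ of order $1/\sqrt K$ for all $K$. This is false, because noisy parities allow Alice to expose a forger whose lists are short.

**Theorem 7.** *For each $\epsilon>0$ there are constants $c,C>0$ and a positive integer $\ell$ with the following property. If $n$ is sufficiently large, $2\le K\le n^c$ and $N=\ell K^2$, then there is a one-message $(\epsilon,0)$-private protocol such that, whenever*
$$\max\Big(\frac2K,\ C\sqrt{\frac{\log K}{K\log n}}\Big)\le p\le1,$$
*every strategy in the forged experiment is at total variation distance $1-O_\epsilon(n^{-1/4})$ from the honest experiment with overlap $p$.*

*Proof.* See Appendix C. □

## 4 DISCUSSION

For fixed $\epsilon$ and $\log n\le K\le n^c$, Theorems 4 and 7 determine the overlap fraction that can be forged against all private protocols. For the alphabet size in Theorem 7, it is $1/\sqrt{K\log n}$, up to a factor $O(\sqrt{\log K})$. The list length at which such forgery starts to beat input substitution by a large constant factor lies between the orders $\log n/\log\log n$ and $\log n$.

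Corollary 6 is within a logarithmic factor of the error $n$ obtained by always answering zero. Under its hypotheses, no protocol attains error $n^{0.99}$ against a malicious sender, regardless of how much it communicates.

We have not optimized the constants, and the general attack should be read as an asymptotic impossibility result. Proposition 1 is the relevant statement at practical sizes. With three candidates per element, majority voting raises the expected estimate from $n/3$ to $n/2$. The norm check in that proposition needs no extra communication, and it caps the expected estimate at $2n/\sqrt K$ whenever $n_0\le n$.

Our results do not rule out protocols that rely on a trusted party or on a computational bound for Bob.

## 5 FUTURE WORK

We do not know whether Corollary 6 can be improved to $\Omega(n)$. Theorem 7 shows that a direct improvement of Theorem 4 to $p=\Omega(1/\sqrt K)$ is impossible, but it concerns only one kind of prior knowledge about Alice's set. It would also be interesting to close the factor $\sqrt{\log K}$ between the two theorems.

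Interactive protocols with $\delta>0$ are not covered by our results. Lemma 9 uses the uniform distribution of Bob's input, and this uniformity is lost after conditioning on Alice's messages.

## A DIFFERENTIAL PRIVACY

**Definition 8.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\mathbf P\{\mathcal M(B)\in E\}\le e^\epsilon\,\mathbf P\{\mathcal M(B')\in E\}+\delta$$
for all events $E$ and all inputs $B,B'$ that differ by replacing one element.

Privacy under insertion and deletion implies this property with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

The usual conversion from approximate to pure privacy requires $\delta$ to be small compared with the reciprocal of the number of outputs [Huang and Canonne, 2022]. We need closeness only on uniform inputs, and the argument of Petridis [2012] lets us avoid that dependence.

**Lemma 9.** *For every one-message $(\epsilon,\delta)$-private protocol on $[N]^n$, there is a one-message $(2\epsilon,0)$-private protocol on $[N]^n$, with the same public coins, such that for uniform $B$ the two laws of $(B,\tau)$ are within total variation distance $3n\sqrt{N\delta}$.*

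*Proof.* Put $\gamma=\sqrt{N\delta}$. We may assume that $0<n\gamma\le1$. Identify $[N]^n$ with $\mathbb Z_N^n$. For $h\ge0$ define
$$(Dh)(b)=\max_{\operatorname{dist}(b,b')\le1}e^{-\epsilon\operatorname{dist}(b,b')}h(b'),\qquad\Phi(h)=\mathbf E\,Dh-(1+\gamma)\mathbf Eh.$$
Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. Since $D(h\vee h')=Dh\vee Dh'$ and $D(h\wedge h')\le Dh\wedge Dh'$, we have
$$\Phi(h\vee h')+\Phi(h\wedge h')\le\Phi(h)+\Phi(h').$$

Given $f\ge0$, let $g$ minimize $\Phi$ on the compact set $\{0\le g\le f\}$. For any $h\ge0$ we have $\Phi(h\wedge g)\ge\Phi(g)$, and hence $\Phi(h\vee g)\le\Phi(h)$. By homogeneity and translation invariance, the same holds when $g$ is replaced by a positive multiple of a translate of $g$.

Each $D^jg$ is a finite maximum of such functions, so $\Phi(D^jg)\le\Phi(0)=0$. It follows that $F=D^ng$ satisfies
$$\mathbf EF\le(1+\gamma)^n\mathbf Eg\le(1+2n\gamma)\mathbf Eg.$$
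Also $F(b)=\max_{b'}e^{-\epsilon\operatorname{dist}(b,b')}g(b')$, so $F$ is $\epsilon$-log-Lipschitz and $F\ge g$. The inequalities $-\gamma\mathbf Eg\le\Phi(g)\le\Phi(f)$ give $\mathbf E(f-g)\le\mathbf E(Df-f)/\gamma$. Therefore
$$\mathbf E|F-f|\le\gamma^{-1}\mathbf E(Df-f)+2n\gamma\,\mathbf Ef.\tag{4}$$

Fix the public coins, and apply this construction to the probability $f_m(b)$ of each message $m$. Let $Z=\sum_mF_m$ and $\zeta=\sum_m\mathbf E|F_m-f_m|$. The function $Z$ is $\epsilon$-log-Lipschitz, so it is either positive everywhere or identically zero.

In the first case, $F_m/Z$ defines a $2\epsilon$-private mechanism. Since
$$\sum_m\mathbf E|F_m/Z-F_m|=\mathbf E|1-Z|\le\zeta,$$
its total variation distance from the original on a uniform input is at most $\zeta$. In the second case $\zeta=1$, and a constant mechanism has the same guarantee.

Finally,
$$(Df_m-f_m)(b)\le\sum_{b':\operatorname{dist}(b,b')=1}\big(f_m(b')-e^\epsilon f_m(b)\big)_+.$$
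After summing over $m$ and averaging over the public coins, privacy bounds the right side by $nN\delta$. By (4), the mean of $\zeta$ is at most $nN\delta/\gamma+2n\gamma=3n\sqrt{N\delta}$. □

## B MOMENT INEQUALITIES

Suppose that $\xi_1,\dots,\xi_K$ are independent, have mean zero, and satisfy $|\xi_k|\le U$. Then for $q\ge2$,
$$\Big(\mathbf E\Big|\sum_k\xi_k\Big|^q\Big)^{1/q}\le U\sqrt{Kq}.\tag{5}$$
Indeed, by convexity the left side is largest when each $\xi_k$ is uniform on $\{-U,U\}$. That case is Khintchine's inequality [O'Donnell, 2014, Theorem 9.21].

**Lemma 10.** *Let $K\ge q\ge2$ and $0\le\rho\sqrt{Kq}\le1/6$. Let $\xi_1,\dots,\xi_K$ be independent copies of a mean-zero random variable $\xi$ with $|\xi|\le U$. For $x\in\mathbb R$, put $z=\sqrt{(x^2+(x+\xi)^2)/2}$. Then*
$$\mathbf E\Big|x+\rho\sum_k\xi_k\Big|^q\le(\mathbf Ez)^q+(2U)^q.$$

*Proof.* Let $Y=\rho\sum_k\xi_k$. By (5), $\mathbf E|Y|^q\le U^q$. If $|x|\le U$, then Minkowski's inequality gives the result. Otherwise, after dividing by $x$, we may assume that $x=1$ and $U<1$.

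We have $|1+Y|^q\le e^{qY}+|Y|^q$. Put $\sigma^2=\mathbf E\xi^2$. Since $q\rho\le1/6$, and $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbf Ee^{qY}\le\exp(Kq^2\rho^2\sigma^2)\le\exp(q\sigma^2/36)\le(1+\sigma^2/16)^q.$$
For $|\xi|\le1$ we also have
$$z^2=(1+\xi/2)^2+\xi^2/4\ge(1+\xi/2+\xi^2/16)^2.$$
Hence $\mathbf Ez\ge1+\sigma^2/16$, which completes the proof. □

*Proof of Lemma 2.* If $K<q$, then $pK\le1$. In that case $Lv$ is a convex combination of $\mathbf Ev$ and the $v(t_k)$, so $\mathbf E\|Lv\|\le\mathbf E\|v\|$.

Assume that $K\ge q$ and $v\not\equiv0$. Scale $v$ so that the maximum in the statement equals one. Then $\mathbf E\|v\|\le1$ and $\|v(b)\|\le\Lambda$ for all $b$.

For a vector valued function $w$ on $[N]$, let $U(w)$ be the vector with coordinates $\max_b|w_\omega(b)|$. Because $N\le2^q$,
$$\|U(w)\|\le\Big(\sum_b\|w(b)\|^q\Big)^{1/q}\le2\max_b\|w(b)\|.\tag{6}$$
Let $m=\|\mathbf Ev\|\le1$. If $m\le1/2$, apply (5) to each coordinate of $v-\mathbf Ev$, and then use (6). This gives
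$$\mathbf E\|Lv\|\le1/2+4\Lambda p\sqrt{Kq}\le1.$$

Now suppose that $m>1/2$. Let $x=\mathbf Ev/m$, and choose a linear functional $\varphi$ of norm one with $\varphi(x)=1$. Define
$$s=\varphi(v),\qquad R=16\Lambda,\qquad u=(v-sx)/R,\qquad\rho=4Rp.$$
Then $\mathbf Es=m$, $|s|\le\Lambda$, $\mathbf Eu=0$, $\varphi(u)=0$, $\|u\|\le1/8$ and $\rho\sqrt{Kq}\le1/6$. With $Y=p\sum_k(s(t_k)-m)$, we can write
$$(Lv)(t)=\Big(m-\frac14+Y\Big)x+\frac14\Big(x+\rho\sum_ku(t_k)\Big).\tag{7}$$

Consider the first term. Its coefficient is negative only when $|Y|>1/4$, so its negative part is at most $\frac14|4Y|^q$. By (5), $\mathbf E|Y|^q\le8^{-q}$. Hence
$$\mathbf E\Big|m-\frac14+Y\Big|\le m-\frac14+2^{-q-1}.\tag{8}$$

For the second term, let $z(b)$ have coordinates $\sqrt{(x_\omega^2+(x_\omega+u_\omega(b))^2)/2}$. We have $\|x+u(b)\|\ge\varphi(x+u(b))=1$. So, by convexity of $y\mapsto y^{q/2}$,
$$\|z(b)\|^q\le\frac{1+\|x+u(b)\|^q}{2}\le\|x+u(b)\|^q.$$
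By (6), $\|U(u)\|\le1/4$. Summing Lemma 10 over the coordinates gives
$$\mathbf E\Big\|x+\rho\sum_ku(t_k)\Big\|^q\le\|\mathbf Ez\|^q+2^{-q}\le(\mathbf E\|x+u\|)^q+2^{-q}.$$
Since $R(x+u)=v+(R-s)x$ and $R\ge s$, we have $1\le\mathbf E\|x+u\|\le1+(1-m)/R$. Taking $q$th roots, we obtain
$$\mathbf E\Big\|x+\rho\sum_ku(t_k)\Big\|\le1+\frac{1-m}{R}+2^{-q}.\tag{9}$$
Together, (7), (8) and (9) give
$$\mathbf E\|Lv\|\le m+\frac{1-m}{4R}+2^{-q}\le1+2^{-q}.\qquad\square$$

## C A PARITY TEST

The test below is a truncated inclusion–exclusion sum, in the manner of Brun's sieve.

*Proof of Theorem 7.* Put $\theta=\tanh(\epsilon/4)$, $\ell=\lceil\ln(16/\theta)\rceil\ge3$, $c=1/(104\ell)$ and $C=c^{-1/2}$. Define
$$\mu=\frac1N\le\frac1{12},\qquad m=\ell N,\qquad\lambda=\frac{c\ln n}{\ln K}\ge1,\qquad d=\lceil12\ell\lambda\rceil\le13\ell\lambda.$$
The hypotheses say that $2/p\le K$ and $1/(p^2K)\le\lambda$.

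*The protocol.* Choose $g=\lfloor n/m\rfloor$ disjoint groups $G\subset[n]$ of size $m$. For large $n$ we have $g\ge\sqrt n$. For each group, Bob sends a sign $M_G$, equal to $(-1)^{|B\cap(G\times\{1\})|}$ times an independent random sign with mean $\theta$. Replacing one element changes at most two parities, and $(1+\theta)/(1-\theta)=e^{\epsilon/2}$. So the protocol is $(\epsilon,0)$-private.

*The test.* Let $x_i=\mathbf 1\{A_i=1\}$, and define
$$P_G=\sum_{H\subset G,\ |H|\le d}\Big(-\frac2p\Big)^{|H|}\prod_{i\in H}(x_i-\mu).$$
Alice accepts if $g^{-1}\sum_GM_GP_G\ge6$. In both experiments the $x_i$ are independent with mean $\mu$. By orthogonality,
$$\sigma^2:=\mathbf EP_G^2\le\sum_{j\le d}\frac{(4\ell/p^2)^j}{j!}\le e^{4\ell}K^{2d}\le e^{4\ell}n^{1/4}.$$

*The honest experiment.* With $y_i=\mathbf 1\{B_i=1\}$, we have $\mathbf E(1-2y_i)=1-2\mu$ and $\mathbf E[(x_i-\mu)(1-2y_i)]=-2p\mu(1-\mu)$. Therefore
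$$\begin{aligned}\mathbf E[M_GP_G]&=\theta\sum_{j\le d}\binom mj\big(4\mu(1-\mu)\big)^j(1-2\mu)^{m-j}\\&=\theta(1+2\mu-4\mu^2)^m\,\mathbf P\{X\le d\},\end{aligned}$$
where $X$ is a binomial random variable with mean at most $4\ell$. Markov's inequality gives $\mathbf P\{X\le d\}\ge1/2$. Also $1+2\mu-4\mu^2\ge e^\mu$. Hence $\mathbf E[M_GP_G]\ge\theta e^\ell/2\ge8$. The groups are independent, so Alice rejects with probability at most $\sigma^2/(4g)$.

*The forged experiment.* Let $Z_i\sim\mathrm{Binomial}(K,\mu)$ count the ones in $T_i$. The conditional mean $\bar P_G=\mathbf E[P_G\mid T]$ is the part of degree at most $d$, in the variables $Z_i/K-\mu$, of
$$\Pi_G=\prod_{i\in G}\Big(1-\frac2p\Big(\frac{Z_i}K-\mu\Big)\Big).$$
Each factor has mean one and is at least $1-Z_i$. Its negative part is thus at most $\binom{Z_i}2$, so its absolute value has mean at most $1+K^2\mu^2$. Hence
$$\mathbf E|\Pi_G|\le\exp(mK^2\mu^2)=e.$$
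Put $y=4\ell/(p^2K)\le d/3$. By orthogonality,
$$\mathbf E(\Pi_G-\bar P_G)^2\le\sum_{j>d}\frac{y^j}{j!}\le e^{ey-d}\le1.$$
So $\mathbf E|\bar P_G|\le e+1<4$.

Whatever signs Bob sends,
$$\frac1g\sum_GM_GP_G\le\frac1g\sum_G|\bar P_G|+\frac1g\sum_GM_G(P_G-\bar P_G).$$
The first average on the right has independent terms, so it reaches $5$ with probability at most $\sigma^2/g$. Given $T$ and Bob's message, the terms of the second average are independent and have mean zero. Its second moment is therefore at most $\sigma^2/g$, and it reaches $1$ with probability at most $\sigma^2/g$.

Thus Alice accepts a forger with probability at most $2\sigma^2/g$. Since $\sigma^2/g=O_\epsilon(n^{-1/4})$, the theorem follows. □
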